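# Two Coupled Groups of Particles Stop the Signal-to-Noise Decay of Tighter Variational Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard gradient estimator of the importance weighted auto-encoder (IWAE) averages $M$ groups of $K$ particles. Its signal-to-noise ratio (SNR) for the inference network has order $\sqrt{M/K}$. We show that this decay can be removed without changing either the bound or the formula for the estimator. We construct a model-independent joint law for two groups, each exactly i.i.d., under which their leading errors cancel. For smooth weights, the inference network SNR then stays bounded away from zero as $K$ grows. The SNRs of the generative network gradient and of the doubly reparameterized gradient both rise from order $\sqrt K$ to order $K$. We prove matching limits on what coupling can achieve, and give an exact near-linear-time sampler that attains the same rates up to logarithms in every fixed dimension.

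## 1. Introduction

Adding particles tightens the IWAE bound (Burda et al., 2016), but can make its gradient harder to estimate. Rainforth et al. (2018) showed that, for the inference network, the expected gradient has order $1/K$ while the noise in one group has order $1/\sqrt K$. One of their remedies, MIWAE, averages $M$ independent groups. Holding the SNR constant in this way takes order $K^2$ model evaluations.

Later work changed the gradient formula. The doubly reparameterized gradient (DReG) of Tucker et al. (2019) has SNR of order $\sqrt K$, as established rigorously by Daudel and Roueff (2024). That order is also available for score-function estimators (Liévin et al., 2020; Daudel et al., 2026) and Wasserstein gradients (Jiang et al., 2026). It is the best published rate we know of for an unbiased IWAE gradient with $M$ fixed, for either network.

The MIWAE estimator uses independence in two places. Independence *within* a group defines the bound. Independence *between* groups has no effect on the bound or on unbiasedness. We therefore ask: how large can the SNR be if every group remains i.i.d., but the groups may depend on one another?

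We find that two groups suffice to gain a factor of $\sqrt K$ in each of the following rates.

| Gradient estimator | Independent groups | Coupled pairs of groups |
|---|---|---|
| Standard, inference network | $\sqrt{M/K}$ | $\sqrt M$ |
| Standard, generative network | $\sqrt{MK}$ | $K\sqrt M$ |
| DReG, inference network | $\sqrt{MK}$ | $K\sqrt M$ |

The reason is a fact about sampling. Two i.i.d. samples of size $K$ can be coupled so that the sum of any sufficiently smooth function over their union has *bounded* variance, although its sum over either sample has variance proportional to $K$. The coupling never consults the model, so one draw serves all parameters of both networks.

## 2. Background and Notation

Fix an observation $x$ and let $Z=p_\theta(x)$. Suppose that $z=T_\phi(u)$ has law $q_\phi(z|x)$ when $u$ is uniform on $[0,1]^d$. Gaussian noise is covered by applying the inverse normal distribution function. Define

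$$
w(u)=\frac{p_\theta(x,T_\phi(u))}{q_\phi(T_\phi(u)|x)},\qquad 
\mathrm{ELBO}_K=\mathbb E\log\frac1K\sum_{k=1}^K w(u_k),
$$

where the $u_k$ are i.i.d. We consider one scalar coordinate of $\theta$ or $\phi$ at a time, and write $\partial$ for the derivative at fixed $u$. Let $g=\nabla_z\log(p_\theta/q_\phi)\cdot\partial_\phi T_\phi$. With subscripts denoting evaluation at $u_{m,k}$, the standard and DReG estimators are

$$
\Delta_{M,K}=\frac1M\sum_{m=1}^M\frac{\sum_k\partial w_{m,k}}{\sum_k w_{m,k}},
\qquad
\Delta^{\rm DR}_{M,K}=\frac1M\sum_{m=1}^M\frac{\sum_k w_{m,k}^2\,g_{m,k}}{(\sum_k w_{m,k})^2}.
$$

The SNR of an estimator is the absolute value of its mean divided by its standard deviation $\sigma$.

A **coupled pair** is a joint law for $u_{1:K}$ and $u'_{1:K}$ under which each sequence is i.i.d. uniform. Using coupled pairs leaves the means of both estimators unchanged. We measure the imbalance of a pair by

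$$
U(f)=\sum_{k=1}^K f(u_k)+\sum_{k=1}^K f(u'_k)-2K\,\mathbb Ef .
$$

Throughout, $K\ge2$ and $\|\cdot\|_r$ is the $L^r$ norm.

The closest earlier construction is that of Wu et al. (2019). They couple two i.i.d. Gaussian samples so that their sample means and variances are antithetic. Related ideas appear in simulation (Cheng, 1982) and the bootstrap (Hall, 1989). Balancing finitely many fixed statistics generally changes only the constant in a Monte Carlo error. Antithetic particles and quasi-Monte Carlo have also been used in variational inference (Buchholz et al., 2018; Domke and Sheldon, 2019; Dong et al., 2020). Section 3.2 explains why dependence within a group, or between matched particles alone, does not solve our problem.

In dimensions one and two, strong approximation (Komlós et al., 1975; Tusnády, 1977) gives pairs with polylogarithmic imbalance: couple one sample to a Gaussian process and the other to its negative. A nonvanishing SNR requires removing the logarithms. Our constructions borrow the idea of aligning Gaussian martingale increments from central limit theorems such as those of Eldan et al. (2020).

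## 3. Assessing the Signal-to-Noise Ratio of Coupled Estimators

We make two assumptions. The conditions involving $g$ are needed only for DReG.

**Assumption 1.** The weight $w$ is positive, and $w$, $\partial\log w$ and $g$ have finite moments of every order. The usual exchanges of differentiation and expectation are valid, so that $\mathbb E\,\partial w=\partial Z$ and both estimators are unbiased for $\partial\,\mathrm{ELBO}_K$. The leading signals are nonzero: $\partial_\theta Z\ne0$ for statements about $\theta$, and $\mathbb E[w\,\partial_\phi w]\neq0$ for statements about $\phi$.

**Assumption 2.** The functions $w$, $\partial w$ and $w^2g$ belong to the class $\mathcal W$ of functions of the form

$$
f(u)=\sum_{S\subseteq\{1,\dots,d\}}\int_{[0,1]^S}\mathbf 1\{u_i\le t_i\text{ for all }i\in S\}\,f_S(t)\,dt, \tag{1}
$$

with every $f_S\in L^p$ for some $p>1$. The term for $S=\emptyset$ is a constant.

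This is a mixed-derivative condition familiar from quasi-Monte Carlo. It holds for every $C^d$ function on the closed cube and allows some singularities of the derivatives at the boundary. It does require bounded weights.

**Theorem 1.** *For every $d$ and $K$ there is a coupled pair, depending only on $d$ and $K$, with the following property. Let $M$ be even and form the groups from $M/2$ independent copies of the pair. For each model satisfying Assumptions 1 and 2 there is a $c>0$ such that, for all large $K$ and all even $M$,*

$$
\mathrm{SNR}_{M,K}(\phi)\ge c\sqrt M,\qquad
\mathrm{SNR}_{M,K}(\theta)\ge cK\sqrt M,\qquad
\mathrm{SNR}^{\rm DR}_{M,K}(\phi)\ge cK\sqrt M .
$$

*A second coupled pair can be sampled exactly in $O_d(K\log^{d+2}K)$ operations and satisfies the same bounds divided by $\log^dK$.*

We count real arithmetic operations and scalar random draws at unit cost. Neither sampler evaluates the model.

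The proof is in Appendix C, and its idea is as follows. A single-group estimator is a smooth function $H(\bar F)$ of a sample mean $\bar F=K^{-1}\sum_kF(u_k)$:

$$
\begin{aligned}
\Delta_{1,K}&=H(\bar F) &&\text{with } F=(w,\partial w),\quad H(a,b)=b/a,\\
K\Delta^{\rm DR}_{1,K}&=H(\bar F)&&\text{with } F=(w,w^2g),\quad H(a,b)=b/a^2 .
\end{aligned} \tag{2}
$$

Its first-order error is the sample mean of

$$
\psi=\nabla H(\mathbb EF)\cdot(F-\mathbb EF),
$$

and its remaining error has order $1/K$. For a pair, the first-order error is $U(\psi)/2K$. We therefore need $U(\psi)$ to stay bounded, without knowing $\psi$.

### 3.1 Balancing All Functions at Once

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $\hat f(\nu)$ for Fourier coefficients.

**Theorem 2.**

*(a) Let $\nu_1,\nu_2,\dots$ be any ordering of $\mathbb Z^d\setminus\{0\}$ up to sign. For every $K$ there is a coupled pair on $\mathbb T^d$ such that, for all real $f\in L^2$,*

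$$
\mathbb E\,U(f)^2\le C\sum_{j\ge1}\min(j,K)\,|\hat f(\nu_j)|^2 , \tag{3}
$$

*where $C$ is an absolute constant.*

*(b) There are coupled pairs on $[0,1]^d$, one for each $K$, such that $\|U(f)\|_2=O(1)$ for every $f\in\mathcal W$ and $\|U(f)\|_2=o(\sqrt K)$ for every $f\in L^2$.*

*(c) There are coupled pairs on $[0,1]^d$ that can be sampled exactly in $O_d(K\log^{d+2}K)$ operations and satisfy $\|U(f)\|_2\le C_d(\log K)^d\sum_S\|f_S\|_1$ for every $f\in\mathcal W$.*

The samplers are described in Section 5 and analyzed in Appendices A and B.

Part (b) also covers models that violate Assumption 2, such as those with unbounded weights or discontinuous gradients. Under Assumption 1 alone, whenever $\mathbb E\psi^2>0$, the ratio of the coupled SNR to the independent SNR tends to infinity.

### 3.2 Limits of Coupling

Two simpler approaches fail. First, one could couple $u_k$ with $u'_k$, independently over $k$. Then $U(\psi)$ has variance proportional to $K$ unless $\psi(u'_k)=-\psi(u_k)$ almost surely. This is impossible when $\psi$ has an asymmetric law.

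Second, one could keep the groups independent and introduce dependence within each, preserving uniform marginals. Let $\hat Z$ be a group's mean weight. Since $\mathbb E[\hat Z\Delta_{1,K}(\phi)]=\mathbb E\,\partial_\phi\hat Z=0$, we have $\mathbb E\Delta_{1,K}(\phi)=-\mathrm{Cov}(\hat Z/Z,\Delta_{1,K}(\phi))$. Cauchy–Schwarz gives

$$
\mathrm{SNR}_{M,K}(\phi)\le\sqrt M\,\sigma[\hat Z]/Z .
$$

Making each group more accurate therefore lowers this ceiling on the SNR.

The next result shows that the gain in Theorem 1 cannot be improved in general. In the notation of (2), put

$$
v=\mathbb E[\psi F],\qquad \kappa=\mathbb E\psi^3+3\,v^\top\nabla^2H(\mathbb EF)\,v .
$$

**Theorem 3.**

*(a) Suppose Assumption 1 holds and $\kappa\ne0$. Every sequence of coupled pairs, even one designed for the given model, satisfies*

$$
\liminf_{K\to\infty}K\,\sigma\!\left[\frac{H(\bar F)+H(\bar F')}2\right]\ge\frac{|\kappa|}{3\sqrt3\,\mathbb E\psi^2}.
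$$

*Thus the corresponding rate in Theorem 1 is optimal for $M=2$.*

*(b) For every $M$ there is a finite list of models satisfying Assumptions 1 and 2 with the following property. For all large $K$, every joint law of $M$ groups, each i.i.d. uniform, gives $\mathrm{SNR}_{M,K}(\phi)\le9\sqrt M$ for some model on the list.*

*(c) On $\mathbb T^1$, let $f_n(y)=2\sum_{j=1}^n\cos(2\pi jy)$ with $n\le K$. Every coupled pair has $\mathbb EU(f_n)^2\ge(n-1)^2/5$. Thus the linear growth in $j$ in (3) is necessary.*

The proof is in Appendix D. The list in (b) depends on $M$, so (b) does not exclude faster growth in $M$ for one fixed model.

### 3.3 Multiple Data Points

For a fixed batch of data, we draw independent pairs for different observations. Means and variances then add as usual, so Theorem 1 carries over provided the leading signals do not cancel across the batch. Coupling does not reduce the separate noise caused by subsampling the data.

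## 4. Confirmation in the Gaussian Model

We now check the hypotheses for the example of Rainforth et al. (2018). It has $d=20$ and

$$
z\sim\mathcal N(\mu,I),\qquad x|z\sim\mathcal N(z,I),\qquad q_\phi(z|x)=\mathcal N(Ax+b,\tfrac23I).
$$

Set $y=\sqrt2\,(z-(x+\mu)/2)$. The posterior law of $y$ is $\mathcal N(0,I)$, and its proposal law is $\mathcal N(e,\frac43I)$, where $e=\sqrt2\,(Ax+b-(x+\mu)/2)$. We consider the coordinates $b_1$ and $\mu_1$ at any point with $e_1\ne0$ and $x_1\ne\mu_1$.

Write $\epsilon_i=\Phi^{-1}(u_i)$. Each of $w$, $\partial w$ and $w^2g$ is a product of univariate factors $P(\epsilon_i)\exp(-c\epsilon_i^2+c'\epsilon_i)$, with $P$ a polynomial and $c\ge1/6$. Such a factor vanishes at $u_i=1$, and its derivative in $u_i$ lies in $L^p$ for every $p<3/2$. This gives Assumption 2. The moment and differentiation conditions follow because $w$ is bounded and $\partial\log w$ and $g$ are affine in $y$.

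Let $W=w/Z$. For both standard estimators, $\psi$ is a nonzero multiple of $\psi_0=Wy_1$. For $H(a,b)=b/a$, the definition of $\kappa$ reduces to

$$
\kappa=\mathbb E\psi^3-6\,\mathbb E[W\psi]\,\mathbb E\psi^2 .
$$

Completing the square shows that $W^2q$ and $W^3q$ are Gaussian measures in $y$:

| Measure | Total mass | Mean | Covariance |
|---|---|---|---|
| $W^2q$ | $\omega_2=(16/15)^{d/2}\exp(3\lVert e\rVert^2/5)$ | $-3e/5$ | $\frac45I$ |
| $W^3q$ | $\omega_3=(32/27)^{d/2}\exp(3\lVert e\rVert^2/2)$ | $-e$ | $\frac23I$ |

In particular, $\mathbb E[W\psi_0]=-3e_1\omega_2/5$ and $\partial_{\mu_1}\log Z=(x_1-\mu_1)/2$, so both signals are nonzero. With $\gamma=\omega_3/\omega_2^2$, the value of $\kappa$ corresponding to $\psi_0$ is

$$
-e_1\omega_2^2\left[\left(2\gamma-\tfrac{72}{25}\right)+\left(\gamma-\tfrac{162}{125}\right)e_1^2\right].
$$

This is nonzero because $\gamma\ge(25/24)^{10}>36/25$.

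Theorems 1 and 3 therefore determine the best rates over all couplings of two groups in this example. They are $\Theta(1)$ for $b_1$ and $\Theta(K)$ for $\mu_1$. Independent groups give $\Theta(K^{-1/2})$ and $\Theta(K^{1/2})$.

## 5. New Samplers

Both samplers repeatedly use one operation, which produces two standard Gaussian vectors whose effects on a list of statistics nearly cancel.

**The coupled sweep.** Suppose the particles have states $y_{1:K}$ and $y'_{1:K}$. Let $\alpha_1,\dots,\alpha_n$ be scalar- or vector-valued functions of a state, which we call features. Form the stacked vectors $a_j=(\alpha_j(y_k))_{k\le K}$, and set $\hat a_j=a_j/|a_j|$, with $\hat a_j=0$ if $a_j=0$.

1. Draw independent standard normal scalars $\beta_1,\dots,\beta_n$ and standard normal vectors $\xi,\xi'$.
2. For $j=n,n-1,\dots,1$, update
$$
\xi\leftarrow\xi+(\beta_j-\langle\hat a_j,\xi\rangle)\,\hat a_j .
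$$
3. Update $\xi'$ in the same way, using the states $y'_{1:K}$ and the scalars $-\beta_j$.

The reverse order ensures that feature $j$ is disturbed by only $j-1$ later updates. This is the source of the factor $j$ in (3).

**The Fourier sampler.** For $j\le K$, let

$$
f_{2j-1}(y)=\cos(2\pi\nu_j\cdot y),\qquad f_{2j}(y)=\sin(2\pi\nu_j\cdot y),\qquad \lambda_{2j-1}=\lambda_{2j}=4\pi^2|\nu_j|^2 .
$$

Take the features $\alpha_i=\nabla f_i/\sqrt{\lambda_i}$ and the step size $\eta=1/(K\max_i\lambda_i)$.

Start from two independent uniform samples on $\mathbb T^d$. Repeat the following $\lceil\eta^{-1}\log K\rceil$ times: perform a coupled sweep and set

$$
y_k\leftarrow y_k+\sqrt\eta\,\xi_k,\qquad y'_k\leftarrow y'_k+\sqrt\eta\,\xi'_k \pmod 1 .
$$

Finally, add one common uniform shift to all $2K$ points.

To sample on the cube, order the frequencies by increasing $r(\nu)=\prod_{i=1}^d\max(1,|\nu^{(i)}|)$. Represent each output in $[-\frac12,\frac12]^d$ and fold it coordinatewise, $u=2|y|$. Shifting and folding are standard devices for lattice rules (Cranley and Patterson, 1976; Hickernell, 2002). With this ordering $r(\nu_j)\le j$, so the cost is polynomial in $K$ and $d$.

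**The digit sampler.** The faster sampler generates the binary digits of the particles one at a time. It rounds each digit by a random walk, as in algorithmic discrepancy theory (Bansal, 2010).

A univariate Haar function of level $l\ge0$ is supported on a dyadic interval of length $2^{-l}$. On that interval it equals binary digit $l+1$, coded as $\pm1$. Level $-1$ denotes the constant function. A tensor product $h$ of these functions has a *shape* $(l_1,\dots,l_d)$ and a support $R_h$ of volume $|R_h|$. The supports belonging to any one shape partition the cube.

Let $L=\lceil\log_2K\rceil$, and retain the nonconstant $h$ with $|R_h|\ge2^{-L}$. Run stages $(i,l)$ in lexicographic order, for $1\le i\le d$ and $0\le l\le L$. Stage $(i,l)$ generates digit $l+1$ of coordinate $i$, which we call $s$.

Assign to this stage the retained functions whose last nonconstant factor is in coordinate $i$ and has level $l$. Each has the form $h=h^\circ s$, where $h^\circ$ depends only on digits already generated. List them by decreasing $|R_h|$.

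Put $\delta=(8\log K)^{-1/2}$ and $\tau=\lceil48\log^2K\rceil$. Within a stage, give each particle a variable $m_k$, initially zero. Repeat the following $\tau$ times: perform a coupled sweep with features $\alpha_h=(1-m^2)h^\circ$, and update each group by

$$
m_k\leftarrow m_k+(1-m_k^2)\,\mathrm{clip}(\delta\xi_k),
$$

where clip truncates to $[-\frac12,\frac12]$. This keeps $|m_k|<1$. End the stage by drawing each $s_k\in\{-1,1\}$ with mean $m_k$, using fresh independent randomness.

After the last stage, fill in the remaining digits independently. Then apply a common digital shift: add the digits of one uniform point, modulo two, to those of every particle.

## 6. Conclusions

The $\sqrt{M/K}$ rate depends on independence between groups, which the IWAE bound does not require. For smooth weights, a suitable coupling of two groups keeps the standard inference gradient informative for arbitrarily large $K$. It also raises the SNRs of the generative and DReG gradients to order $K$. These rates are optimal for two groups unless an explicit skewness coefficient vanishes.

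The rates concern a fixed model as $K$ grows, and their constants can depend strongly on the dimension. We have not run experiments, and make no claim about the size of the gain at the particle counts used for deep networks. It remains open whether a near-linear-time sampler can avoid the logarithmic loss.

---

## Appendix A. Analysis of the Coupled Sweep

We first prove two lemmas that apply to both samplers.

**Lemma 1.** *For fixed $a_1,\dots,a_n$, the output $\xi$ is standard normal, and*

$$
\mathbb E\big(\langle a_j,\xi\rangle-|a_j|\beta_j\big)^2\le4\sum_{i<j}\langle\hat a_i,a_j\rangle^2 .
$$

*Proof.* Each nontrivial update replaces one component of a standard normal vector by an independent standard normal scalar. It therefore preserves the law of $\xi$.

The inequality is trivial if $a_j=0$, so assume otherwise. Let $P_i=I-\hat a_i\hat a_i^\top$. The coefficient of $\beta_j$ in the output is $b=P_1\cdots P_{j-1}\hat a_j$. Hence

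$$
\mathbb E(\langle\hat a_j,\xi\rangle-\beta_j)^2=2D,\qquad\text{where } D=1-\langle\hat a_j,b\rangle .
$$

Let $t_i\hat a_i$ be the component removed by $P_i$ when forming $b$. Then $\hat a_j-b=\sum_{i<j}t_i\hat a_i$. Pythagoras gives $\sum_{i<j}t_i^2=1-|b|^2$, which is at most $2D$ because $|b-\hat a_j|^2\ge0$. By Cauchy–Schwarz,

$$
D^2=\Big(\sum_{i<j}t_i\langle\hat a_i,\hat a_j\rangle\Big)^2\le2D\sum_{i<j}\langle\hat a_i,\hat a_j\rangle^2 .
$$

Thus $2D\le4\sum_{i<j}\langle\hat a_i,\hat a_j\rangle^2$. Multiplying by $|a_j|^2$ proves the claim. ∎

**Lemma 2.** *Suppose each group of states is i.i.d. with the same law, with arbitrary dependence between the groups. Suppose the features are nonzero and orthogonal in $L^2$ of that law, with $|\alpha_j|\le1$. Define*

$$
\rho_{ij}=\frac{\mathbb E\big[|\alpha_j|^2\mathbf 1\{\alpha_i\ne0\}\big]}{\mathbb E|\alpha_i|^2}.
$$

*Then*

$$
\mathbb E\big(\langle a_j,\xi\rangle+\langle a'_j,\xi'\rangle\big)^2\le640\sum_{i\le j}\rho_{ij}.
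$$

*Proof.* Put $\sigma_i^2=K\,\mathbb E|\alpha_i|^2$. Fix $i<j$ and consider the event $G=\{|a_i|^2\ge\sigma_i^2/4\}$. By orthogonality and independence within the group,

$$
\mathbb E\big[\langle\hat a_i,a_j\rangle^2\mathbf 1_G\big]\le\frac{4K\,\mathbb E(\alpha_i\cdot\alpha_j)^2}{\sigma_i^2}\le4\rho_{ij}.
$$

On $G^c$ we use the bound

$$
\langle\hat a_i,a_j\rangle^2\le\sum_k|\alpha_j(y_k)|^2\mathbf 1\{\alpha_i(y_k)\ne0\}.
$$

For each $k$, the event $G^c$ implies $\sum_{k'\ne k}|\alpha_i(y_{k'})|^2<\sigma_i^2/4$. This last sum is independent of $y_k$, has mean at least $\sigma_i^2/2$, and has variance at most $\sigma_i^2$. By Chebyshev's inequality it falls below $\sigma_i^2/4$ with probability at most $16/\sigma_i^2$. The contribution of $G^c$ is therefore at most $16\rho_{ij}$, and so

$$
\mathbb E\langle\hat a_i,a_j\rangle^2\le20\rho_{ij}.
$$

We also have $\mathbb E(|a_j|-\sigma_j)^2\le\mathrm{Var}(|a_j|^2)/\sigma_j^2\le1$. Since $\rho_{jj}=1$, Lemma 1 yields

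$$
\mathbb E(\langle a_j,\xi\rangle-\sigma_j\beta_j)^2\le160\sum_{i<j}\rho_{ij}+2\le160\sum_{i\le j}\rho_{ij}.
$$

The same bound holds for $\langle a'_j,\xi'\rangle+\sigma_j\beta_j$. The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Use the Fourier sampler. Conditionally on the entire past, each of $\xi$ and $\xi'$ is standard normal by Lemma 1. Each group, viewed alone, therefore consists of independent random walks started from the uniform law. It is i.i.d. uniform at every step.

The features satisfy $|\alpha_i|\le1$ and $\mathbb E|\alpha_i|^2=1/2$. They are orthogonal because $\int\nabla f_i\cdot\nabla f_j=\lambda_i\int f_if_j$. Lemma 2 thus applies with every $\rho_{ij}\le1$.

Write $U_i=U(f_i)$, and let $U_i^+$ be its value after one step. The Gaussian characteristic function gives

$$
\mathbb E[U_i^+\mid\text{past}]=e^{-\lambda_i\eta/2}U_i .
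$$

Taylor's theorem gives

$$
U_i^+-U_i=\sqrt{\lambda_i\eta}\,\big(\langle a_i,\xi\rangle+\langle a'_i,\xi'\rangle\big)+\sum_kR_k+\sum_kR'_k ,
$$

where $|R_k|\le\frac\eta2(2\pi\nu\cdot\xi_k)^2$ and $\nu$ is the frequency of $f_i$. Within either group the remainders are conditionally independent. Each of the two sums therefore has conditional variance at most $K\lambda_i^2\eta^2\le\lambda_i\eta$. Lemma 2 now gives

$$
\mathbb E(U_i^+)^2\le e^{-\lambda_i\eta}\,\mathbb EU_i^2+3\lambda_i\eta\,(640i+2).
$$

Initially $\mathbb EU_i^2=K$. We have $\lambda_i\ge1$ and $1-e^{-\lambda_i\eta}\ge\lambda_i\eta/2$. Iterating for the prescribed number of steps therefore yields $\mathbb EU_i^2\le1+4000i$.

Let $V_\nu=U(e^{2\pi\mathrm i\nu\cdot y})$, evaluated before the final shift. We have shown that $\mathbb E|V_{\nu_j}|^2\le Cj$ for $j\le K$. For every $j$, the i.i.d. marginals give $\mathbb E|V_{\nu_j}|^2\le4K$.

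The common shift preserves both marginal laws. Parseval's identity in the shift variable gives

$$
\mathbb EU(f)^2=\sum_{\nu\ne0}|\hat f(\nu)|^2\,\mathbb E|V_\nu|^2 ,
$$

which proves (3). ∎

### B.2 Part (b)

Use the folded Fourier sampler. Folding preserves uniformity, and (3) applies to $\tilde f(y)=f(2|y|)$. Denote the Fourier coefficients of $\tilde f$ by $b_\nu$. For $f\in L^2$, dividing (3) by $K$ and using dominated convergence gives $\mathbb EU(f)^2=o(K)$.

For $f\in\mathcal W$, it suffices to treat one term $S$ of (1), and we may assume $1<p<2$. The coefficient $b_\nu$ vanishes unless the support $J$ of $\nu$ lies in $S$. In that case

$$
b_\nu=\int f_S(t)\prod_{i\in J}\frac{\sin(\pi\nu^{(i)}t_i)}{\pi\nu^{(i)}}\prod_{i\in S\setminus J}t_i\;dt .
$$

For fixed $J$, the numbers $r(\nu)b_\nu$ are, up to signs and a constant factor, the sine coefficients of an $L^p$ function on $[0,1]^J$. By the Hausdorff–Young inequality they belong to $\ell^{p'}$, where $p'=p/(p-1)>2$.

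Set $a=p'/(p'-2)>1$ and choose $\varepsilon>0$ with $(1-\varepsilon)a>1$. The series $\sum_\nu r(\nu)^{-t}$ converges for every $t>1$. Hölder's inequality therefore gives

$$
\sum_\nu r(\nu)^{1+\varepsilon}|b_\nu|^2\le\Big(\sum_\nu|r(\nu)b_\nu|^{p'}\Big)^{2/p'}\Big(\sum_\nu r(\nu)^{-(1-\varepsilon)a}\Big)^{1/a}<\infty .
$$

Because the frequencies are ordered by $r$, we have $j\le r(\nu_j)^{1+\varepsilon}\sum_\nu r(\nu)^{-1-\varepsilon}$. Hence $\sum_jj\,|b_{\nu_j}|^2<\infty$, and (3) is bounded uniformly in $K$. ∎

### B.3 Part (c)

Use the digit sampler. Constants in this subsection may depend on $d$.

*Exactness.* By Lemma 1, the successive vectors $\xi$ used by one group in a stage are independent standard normals, independent of the earlier stages. Each $m_k$ depends only on their $k$th entries. At every step, the $m_k$ are therefore i.i.d., symmetric, and independent of the earlier digits. The new digits of that group are consequently independent fair signs. By induction each group is i.i.d. uniform, and the digital shift preserves this.

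*Cost.* A stage involves at most $(L+2)^{d-1}$ shapes. Each shape has at most $2K$ functions, and each particle lies in the support of exactly one of them. Storing the vectors $a_h$ sparsely, a sweep costs $O(KL^{d-1})$. There are $d(L+1)\tau=O(L^3)$ sweeps.

*Convergence of the rounding.* Write $V=1-m^2$ and $a=\mathrm{clip}(\delta\xi_k)$. One step replaces $V$ by $V(1+X)$, where $X=-2ma-Va^2\in[-1,1]$. On this interval,

$$
\sqrt{1+X}=1+\frac X2-\frac{X^2}{2(1+\sqrt{1+X})^2}\le1+\frac X2-\frac{X^2}{12}.
$$

Given $m$, symmetry of $a$ gives $\mathbb EX=-V\,\mathbb Ea^2$ and $\mathbb EX^2\ge4m^2\,\mathbb Ea^2$. Also $\mathbb Ea^2\ge\delta^2\,\mathbb E\min(\xi_k^2,1)\ge\delta^2/2$. Thus $\mathbb E\sqrt V$ is multiplied by at most $1-\delta^2/6$ in each step. At the end of a stage,

$$
\mathbb E(1-m^2)\le e^{-\delta^2\tau/6}\le1/K. \tag{4}
$$

*One Haar function.* The features in a stage are orthogonal, since $m$ is independent of the earlier digits and $h_1^\circ h_2^\circ=h_1h_2$. Moreover,

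$$
\rho_{h_1h}=|R_{h_1}\cap R_h|/|R_{h_1}| .
$$

If $h_1$ is listed no later than $h$, then $|R_{h_1}|\ge|R_h|$. Such functions $h_1$ of any one shape therefore contribute at most $1$ in total. The bound in Lemma 2 is hence $O(L^{d-1})$.

Before the shift, $U(h)$ is the terminal value of the martingale

$$
\sum_kh^\circ(u_k)m_k+\sum_kh^\circ(u'_k)m'_k ,
$$

whose last step replaces each $m_k$ by $s_k$ in both groups. Each of its first $\tau$ increments equals $\delta(\langle a_h,\xi\rangle+\langle a'_h,\xi'\rangle)$ plus one clipping error from each group.

For a standard normal $N$ and $t\ge0$, we have $\mathbb E(|N|-t)_+^2\le e^{-t^2/2}$. Taking $t=1/(2\delta)$ shows that a group's clipping error is a sum of $K$ conditionally independent centered terms, each of variance at most $\delta^2/K$. By (4), the last increment has variance at most $2$. Orthogonality of martingale increments gives

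$$
\mathbb EU(h)^2=O(\tau\delta^2L^{d-1})+2=O(L^d). \tag{5}
$$

A digital shift sends each Haar function to plus or minus a Haar function of the same shape, so (5) still holds afterwards. The shift also makes $U(h_1)$ and $U(h_2)$ uncorrelated when their shapes differ. To see this, choose a coordinate in which their levels differ, and let $l$ be the larger level. Flipping digit $l+1$ of the shift in that coordinate negates one of the two imbalances and preserves the other.

*Boxes and the class $\mathcal W$.* The Haar expansion of the indicator of a box $B=\prod_i[0,t_i]$ has at most one nonzero term of each shape, with coefficient at most $1$ in absolute value. The constant term has zero imbalance. The $O(L^d)$ retained terms together have imbalance of variance $O(L^{2d})$, by (5) and the absence of correlation.

The remaining terms have squared $L^2$ norm at most

$$
O\Big(\sum_{n>L}n^{d-1}2^{-n}\Big)=O(L^{d-1}/K).
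$$

Every coupled pair satisfies $\mathbb EU(f)^2\le4K\|f\|_2^2$, so their imbalance has variance $O(L^{d-1})$. Therefore $\|U(\mathbf 1_B)\|_2=O(L^d)$ uniformly in $B$. Applying Minkowski's integral inequality to (1) proves (c). ∎

## Appendix C. Proof of the SNR Rates

We first make the expansion following (2) precise. Let

$$
D=\bar F-\mathbb EF,\qquad A=\frac1K\sum_k\psi(u_k),\qquad B=\tfrac12D^\top\nabla^2H(\mathbb EF)D .
$$

**Lemma 3.** *Under Assumption 1, $H(\bar F)=H(\mathbb EF)+A+B+R$, where for every finite $r$,*

$$
\|A\|_r=O(K^{-1/2}),\qquad\|B\|_r=O(K^{-1}),\qquad\|R\|_r=O(K^{-3/2}).
$$

*Proof.* All moments of $F$ are finite, so the Marcinkiewicz–Zygmund inequality gives $\|D\|_r=O(K^{-1/2})$ for every finite $r$. This bounds $A$ and $B$.

On the event $|D|\le Z/2$, the third derivatives of $H$ are bounded between $\mathbb EF$ and $\bar F$, so $|R|\le C|D|^3$. By Markov's inequality, the complementary event has probability $O(K^{-n})$ for every $n$. In both cases of (2),

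$$
|H(\bar F)|\le K\sum_k\big(|\partial\log w(u_k)|+|g(u_k)|\big),
$$

so every moment of $R$ grows at most polynomially in $K$. By Cauchy–Schwarz, the complementary event contributes less than any negative power of $K$. ∎

*Proof of Theorem 1.* Coupling does not affect expectations. Lemma 3 and unbiasedness give

$$
\mathbb E\Delta_{M,K}(\theta)=\frac{\partial_\theta Z}Z+O(K^{-1}),
$$

$$
\mathbb E\Delta_{M,K}(\phi)=\mathbb E\Delta^{\rm DR}_{M,K}(\phi)=-\frac{\mathbb E[w\,\partial_\phi w]}{KZ^2}+O(K^{-3/2}). \tag{6}
$$

For any coupled pair, the same lemma and the triangle inequality give

$$
\sigma\!\left[\frac{H(\bar F)+H(\bar F')}2\right]\le\frac{\|U(\psi)\|_2}{2K}+O(K^{-1}). \tag{7}
$$

Assumption 2 implies $\psi\in\mathcal W$. For the pair in Theorem 2(b), the right side of (7) is therefore $O(K^{-1})$. Averaging $M/2$ independent pairs gives

$$
\sigma[\Delta_{M,K}]=O\big(K^{-1}M^{-1/2}\big),\qquad \sigma[\Delta^{\rm DR}_{M,K}]=O\big(K^{-2}M^{-1/2}\big),
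$$

with constants independent of $M$. Dividing the means by these bounds proves the three rates. Using Theorem 2(c) instead multiplies the noise bounds by $\log^dK$. ∎

Without Assumption 2, Theorem 2(b) makes (7) of order $o(K^{-1/2})$. For two independent groups, its left side is asymptotic to $(\mathbb E\psi^2/2K)^{1/2}$. This proves the claim at the end of Section 3.1.

## Appendix D. Proof of Theorem 3

Let $X$ and $Y$ have the same nondegenerate centered law with finite fourth moment. Since $X^3+Y^3=(X+Y)(X^2-XY+Y^2)$, Hölder's inequality gives, for every coupling,

$$
\|X+Y\|_2\ge\frac{2\,|\mathbb EX^3|}{3\,\|X\|_4^2}. \tag{8}
$$

**Part (a).** Take $X=H(\bar F)-\mathbb EH(\bar F)$. By Lemma 3,

$$
\mathbb EX^3=\mathbb EA^3+3\,\mathrm{Cov}(A^2,B)+O(K^{-5/2}).
$$

Here $\mathbb EA^3=\mathbb E\psi^3/K^2$. The vector $\sqrt K\,D$ converges in law to a Gaussian and has bounded moments of every order, so its moments converge too. The Gaussian fourth-moment formula gives

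$$
K^2\,\mathrm{Cov}(A^2,B)\to v^\top\nabla^2H(\mathbb EF)\,v .
$$

Thus $K^2\,\mathbb EX^3\to\kappa$. Likewise $K\|X\|_4^2\to\sqrt3\,\mathbb E\psi^2$. Substituting into (8) and dividing by two proves (a).

**Part (b).** Let $c_i(u)=\sqrt2\cos(\pi iu)$ on $[0,1]$. For $1\le i,j\le2M$, we use models with $Z=1$, $\partial_\phi w=c_i$, and either

$$
w=1+c_i/4\qquad\text{or}\qquad w=1+c_i/4+c_j/4 .
$$

To realize such a model, take the posterior density $p$ to be the stated positive function $w$. Set $T_\phi(u)=u+\phi\,b(u)$, where $b(u)=p(u)^{-1}\int_0^uc_i$. Since $b$ vanishes at both endpoints, $T_\phi$ is a diffeomorphism of $[0,1]$ for small $\phi$. Its weight is $p(u+\phi b)(1+\phi b')$, which at $\phi=0$ has value $p$ and derivative $(pb)'=c_i$. Both assumptions hold, and $\mathbb E[w\,\partial_\phi w]\in\{\frac14,\frac12\}$.

Let $\bar c_{m,i}$ be the mean of $c_i$ over group $m$, and define

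$$
\Gamma_{ij}=\frac KM\sum_{m=1}^M\bar c_{m,i}\,\bar c_{m,j}.
$$

The $2M\times2M$ matrix $\Gamma$ has expectation $I$ and rank at most $M$. Therefore $\sum_{i,j}\mathrm{Var}\,\Gamma_{ij}=\mathbb E\|\Gamma-I\|_F^2\ge M$, and some entry has $\sigma[\Gamma_{ij}]\ge1/(2\sqrt M)$.

By Lemma 3, the estimators for the two corresponding models differ by $\Gamma_{ij}/(4K)$ plus a term of $L^2$ norm $O(K^{-3/2})$. This bound is uniform over couplings, because it uses only the marginal laws. One of the two estimators must then have

$$
K\sigma[\Delta_{M,K}(\phi)]\ge\frac1{16\sqrt M}-o(1).
$$

By (6), its SNR is at most $8\sqrt M+o(1)$.

**Part (c).** Counting frequencies that sum to zero gives $\mathbb Ef_n^2=2n$ and $\mathbb Ef_n^3=3n(n-1)$. Since $|f_n|\le2n$, we also have $\mathbb Ef_n^4\le8n^3$. For $X=\sum_kf_n(y_k)$ and $n\le K$, it follows that

$$
\mathbb EX^3=3Kn(n-1),\qquad\mathbb EX^4\le8Kn^3+12K^2n^2\le20K^2n^2 .
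$$

Inequality (8) now gives $\|U(f_n)\|_2\ge(n-1)/\sqrt5$. ∎

## References

Bansal, N. (2010). Constructive algorithms for discrepancy minimization. *FOCS*.

Buchholz, A., Wenzel, F., and Mandt, S. (2018). Quasi-Monte Carlo variational inference. *ICML*.

Burda, Y., Grosse, R., and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.

Cheng, R. C. H. (1982). The use of antithetic variates in computer simulations. *Journal of the Operational Research Society*.

Cranley, R. and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis*.

Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference. arXiv:2410.12035.

Daudel, K., Tran, M.-N., and Zhang, C. (2026). Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412.

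Domke, J. and Sheldon, D. (2019). Divide and couple: Using Monte Carlo variational objectives for posterior approximation. *NeurIPS*.

Dong, Z., Mnih, A., and Tucker, G. (2020). DisARM: An antithetic gradient estimator for binary latent variables. *NeurIPS*.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability*.

Hall, P. (1989). Antithetic resampling for the bootstrap. *Biometrika*.

Hickernell, F. J. (2002). Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. *Monte Carlo and Quasi-Monte Carlo Methods 2000*.

Jiang, P., Matsubara, T., and Tran, M.-N. (2026). Bures-Wasserstein importance-weighted evidence lower bound: Exposition and applications. arXiv:2602.04272.

Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*.

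Liévin, V., Dittadi, A., Christensen, A., and Winther, O. (2020). Optimal variance control of the score-function gradient estimator for importance-weighted bounds. *NeurIPS*.

Rainforth, T., Kosiorek, A. R., Le, T. A., Maddison, C. J., Igl, M., Wood, F., and Teh, Y. W. (2018). Tighter variational bounds are not necessarily better. *ICML*.

Tucker, G., Lawson, D., Gu, S., and Maddison, C. J. (2019). Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*.

Tusnády, G. (1977). A remark on the approximation of the sample DF in the multidimensional case. *Periodica Mathematica Hungarica*.

Wu, M., Goodman, N., and Ermon, S. (2019). Differentiable antithetic sampling for variance reduction in stochastic variational inference. *AISTATS*.
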